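# HOW MANY PARAMETERS DOES A FORMULA FOR THE REAL DISTANCE TO INSTABILITY NEED?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The distance from a stable matrix to the complex unstable matrices is a singular value minimized over one parameter. For real perturbations in the 2-norm, two parameters suffice. We show that for real perturbations in the Frobenius norm, the problem posed by Van Loan, there is no comparable formula when the order $n$ is large. For almost every stable real matrix whose distance to instability is less than its distance to singularity, the squared distance has algebraic degree $\Theta(n^5)$ over the entries. For large $n$ its Galois group contains the alternating group. Hence it cannot be obtained exactly from any finite chain of two-parameter min-max eigenvalue problems or three-parameter stationary value problems, if these have order $o(n^{5/4})$ and are rational of bounded degree in the parameters. It is a stationary value of a four-parameter problem of order $2n$.

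**1. INTRODUCTION.** Let $A\in\mathbb R^{n\times n}$ be stable, so that its spectral abscissa $\alpha(A)$ is negative. Van Loan (1985) proposed to measure its stability by

$$\beta_R(A)=\min\{\,\|E\|_F \mid \alpha(A+E)\ge 0,\ E\in\mathbb R^{n\times n}\}$$

and by the corresponding quantity $\beta(A)$ for complex $E$. He showed that

$$\beta(A)=\min_{\mu\in\mathbb R}\sigma_{\min}(A-i\mu I).\tag{1.1}$$

In the real case $\beta_R(A)\le\sigma_{\min}(A)$, so the matrices of interest are those in

$$\mathcal U_n=\{A\text{ real and stable}\mid \beta_R(A)<\sigma_{\min}(A)\}.$$

This set is open. For example, it contains $\left[\begin{smallmatrix}-.1&1\\-1&-.1\end{smallmatrix}\right]\oplus(-I)$. For $A\in\mathcal U_n$, Van Loan found that $\beta_R(A)^2$ is the minimum of

$$f(r,t)=\|Ar\|^2+\|At\|^2-(r^TAt)^2-(t^TAr)^2\tag{1.2}$$

over orthonormal $r,t$ with $(r^TAt)(t^TAr)<0$. He could not reduce this problem to anything as simple as (1.1). We ask how far such a reduction can go.

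Later work gave grounds for optimism. Byers (1988) showed that $\beta(A)$ is the least $y\ge0$ at which a Hamiltonian matrix of order $2n$, linear in $y$, has an imaginary eigenvalue. Qiu et al. (1995) proved that the real distance in the 2-norm is

$$\min_{\mu}\ \sup_{0<\gamma\le1}\ \sigma_{2n-1}\begin{bmatrix}A&-\gamma\mu I\\ \gamma^{-1}\mu I&A\end{bmatrix}.\tag{1.3}$$

This determines $\beta_R(A)$ within a factor $\sqrt2$. For $\beta_R(A)$ itself there are the bounds of Bobylev, Bulatov, and Diamond (1999) and the local iteration of Guglielmi, Gürbüzbalaban, Mitchell, and Overton (2017). Closest to our work, Kalinina and Uteshev (2021) use elimination to reduce the problem to a univariate equation. We know of no earlier lower bound on the size of a formula for $\beta_R$.

Fix a countable field $\mathbb K\subset\mathbb R$ of constants. Call $A$ *generic* if its entries are algebraically independent over $\mathbb K$. Almost every $A$ is generic. Let $\mathbb K(A)$ be the field generated by the entries.

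**THEOREM 1.1.** There are integers $d(n)$ and absolute constants $C,n_0$ such that the following hold for $n\ge20$ and every generic $A\in\mathcal U_n$.

(a) The degree of $\beta_R(A)^2$ over $\mathbb K(A)$ is $d(n)$, and

$$16\binom{\lfloor n/4\rfloor}{5}\le d(n)\le Cn^5 .$$

(b) If $n\ge n_0$, the Galois group of its minimal polynomial contains the alternating group on $d(n)$ letters.

To draw consequences we must say what a formula is. A *$k$-parameter family of order $N$ and degree $e$* is a real $N$-by-$N$ matrix $H(p)$, $p\in\mathbb R^k$, whose entries are rational functions with numerators and a common denominator of degree at most $e$. Zeros of the denominator are excluded throughout. Symmetric families cover singular values and complex matrices through the usual embeddings.

For symmetric $H$, call $\lambda$ a *stationary value* if there are a point $p$ and real vectors $z_i$, not all zero, with

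$$H(p)z_i=\lambda z_i,\qquad \sum_i z_i^T\,\frac{\partial H}{\partial p_j}(p)\,z_i=0\quad(j=1,\dots,k).\tag{1.4}$$

This is the usual first order condition. It holds where a simple eigenvalue has zero gradient, and where any ordered eigenvalue, simple or not, has a local extremum.

**THEOREM 1.2.** (a) Given $k$ and $e$ there is a $\kappa>0$ with the following property. Let $n\ge n_0$ and let $A\in\mathcal U_n$ be generic. Then $\beta_R(A)$ cannot be obtained from $\mathbb K$ and the entries of $A$ by any finite number of arithmetic operations and steps of the following kinds.

1. Take the real and imaginary parts of an eigenvalue of a real matrix of order at most $\kappa n^5$.
2. Take a boundary point of the set of $y$ at which $H(y)$ has an imaginary eigenvalue, where $H$ has order at most $\kappa n^{5/2}$.
3. Take a finite value $\operatorname{opt}_{p_1}\operatorname{opt}_{p_2}\lambda_j(H(p_1,p_2))$, where each "opt" is an infimum or supremum over an interval and $H$ is symmetric of order at most $\kappa n^{5/4}$.
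4. Take a stationary value of a symmetric $k$-parameter family of order at most $\kappa n^{5/(k+1)}$.

Here all families have degree $e$. The coefficients and finite interval endpoints in each step may be any numbers obtained earlier.

(b) For every $A\in\mathcal U_n$, $\beta_R(A)^2$ is a stationary value of the four-parameter family

$$H(a,b,\xi,\eta)=2M^TM-\begin{bmatrix}\xi I&\eta I\\ \eta I&-\xi I\end{bmatrix},\qquad M=\begin{bmatrix}A&-aI\\-bI&A\end{bmatrix}.$$

Thus, for large $n$, neither Byers' test nor (1.3) has an analogue for $\beta_R$. This remains so if we may first compute Schur forms, singular value decompositions, and other stability radii. For stationary values of families of order $O(n)$ and bounded degree, four parameters are necessary and sufficient.

We use the framework of Euclidean distance degrees from Draisma et al. (2016) and Ottaviani and Sodomaco (2020), and the monodromy method of Harris (1979). Galois groups serve as obstructions to exact computation in Bajaj (1988) and Bannister et al. (2015).

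In §2 we identify $d(n)$ with a number of critical points. In §3 we construct a stable matrix with on the order of $n^5$ of them. In §4 we bound the degree of the numbers that formulas can produce, and in §5 we treat the Galois group.

**2. THE CRITICAL PERTURBATIONS.** Write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, with no conjugation. Let $\mathcal C$ be the set of complex $n$-by-$n$ matrices $E=cP$, where $c\ne0$ and $P$ is an idempotent of rank two. It is a single orbit under scaling and similarity, so it is smooth and irreducible. Its tangent space is

$$T_E=\{SE-ES+\sigma E\}=\{T\mid (I-P)T(I-P)=0,\ PTP\in\mathbb CP\}.\tag{2.1}$$

Call $E\in\mathcal C$ *critical for* $A$ if $A-E\perp T_E$. Equivalently, $A-E$ commutes with $E^T$ and $\langle A-E,E\rangle=0$.

The pairs $(E,A)$ with $E$ critical for $A$ form a bundle of affine spaces over $\mathcal C$. This is an irreducible variety of dimension $n^2$, defined over $\mathbb Q$. Its projection to $A$ is therefore a connected finite covering over some dense Zariski open set $\Omega\subset\mathbb C^{n\times n}$, also defined over $\mathbb Q$. Let $d(n)$ be the number of sheets and $\mathcal G$ the monodromy group. The next two lemmas show in particular that $d(n)>0$.

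**LEMMA 2.1.** Let $X\in\mathbb C^{n\times2}$, let $B\in\mathbb C^{2\times2}$ have trace zero, and put $R=AX-XB$. Suppose that

$$X^TX=I,\qquad X^TR=cI,\qquad A^TR-RB^T=X\Lambda .\tag{2.2}$$

Then $\Lambda=R^TR$. If $c\neq0$, then $E=RX^T$ is critical for $A$ and $\langle E,E\rangle=\operatorname{tr}\Lambda$.

PROOF. We have $\Lambda=(XB+R)^TR-cB^T=R^TR$. If $c\ne0$, then $E$ has rank two and $E^2=cE$. The matrix $Z=A-E$ satisfies $ZX=XB$ and $R^TZ=BR^T$. Hence $ZE^T=XBR^T=E^TZ$, and this matrix has trace $c\operatorname{tr}B=0$. Finally, $\langle E,E\rangle=\operatorname{tr}R^TR$. Q.E.D.

**LEMMA 2.2.** If $A\in\mathcal U_n$, then (2.2) has a real solution in which $B$ has zero diagonal and $\operatorname{tr}\Lambda=\beta_R(A)^2$. If $A$ is generic, then $c\ne0$.

PROOF. The first step is Van Loan's reduction. Let $-E$ be a smallest destabilizing perturbation. Then $A-E$ is nonsingular and has an imaginary eigenvalue. Thus $(A-E)X=XB$ for some real $X,B$ with

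$$X^TX=I,\qquad \operatorname{tr}B=0,\qquad \det B>0,$$

and $\|E\|_F\ge\|EX\|_F=\|R\|_F$. Conversely, for any such $X,B$ the perturbation $-RX^T$ is destabilizing and has norm $\|R\|_F$. So our pair minimizes $\|AX-XB\|_F$ under these constraints, and the minimum is $\beta_R(A)$. The Lagrange conditions are (2.2). A rotation of the columns of $X$ makes the diagonal of $B$ zero.

Now let $A$ be generic. A set that is semialgebraic over $\mathbb Q$ and contains $A$ contains a neighborhood of $A$. Since $\beta_R^2$ is semialgebraic over $\mathbb Q$ and differentiable on a dense set, it is differentiable near $A$. The function $h(s)=\beta_R(A+sI)^2$ satisfies

$$h(s)\le\|R+sX\|_F^2=h(0)+4cs+2s^2,$$

so $h'(0)=4c$. If $c=0$, the derivative of $\beta_R^2$ in the direction $I$ vanishes at $A$, hence near $A$, and $h$ is constant near $0$.

But let $s<0$, and let $F$ be a smallest perturbation that destabilizes $A+sI$. Then $\alpha(A+F)>0$, so a slightly smaller multiple of $F$ destabilizes $A$. Thus $h(0)<h(s)$, a contradiction. Q.E.D.

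**LEMMA 2.3.** For generic $A\in\mathcal U_n$, the degree of $\beta_R(A)^2$ over $\mathbb K(A)$ is $d(n)$, and its Galois group contains $\mathcal G$.

PROOF. On a local sheet $E(A)$ put $\nu=\langle E,E\rangle=\langle A,E\rangle$. Since $\langle A,dE\rangle=\langle E,dE\rangle=\tfrac12d\nu$, we get $d\nu=2\langle E,dA\rangle$. Different sheets therefore give different functions $\nu_i$.

The polynomial $\prod_i(y-\nu_i)$ has coefficients that are rational functions of $A$ over $\mathbb Q$. Over the complex rational functions its Galois group is the transitive group $\mathcal G$, so it is irreducible. Restricting the constants to $\mathbb K$ can only enlarge the group. Evaluation at a generic $A$ is an isomorphism onto $\mathbb K(A)$, and $\beta_R(A)^2$ is a root by Lemmas 2.1 and 2.2. Q.E.D.

**3. A MATRIX WITH MANY CRITICAL PERTURBATIONS.** Let $X=[\,r\ \ t\,]$ and $B=\left[\begin{smallmatrix}0&b\\a&0\end{smallmatrix}\right]$, and let $\Lambda$ be symmetric. Collect the five scalars in $w=(a,b,\Lambda)$ and set

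$$Q_A(X,w)=\langle AX-XB,AX-XB\rangle-\langle X\Lambda,X\rangle,\qquad L=Q_A+\operatorname{tr}\Lambda .$$

With $R=AX-XB$ and $G=R^TX$, define

$$g(X,w)=-\nabla_wQ_A=(2G_{12},\,2G_{21},\,X^TX),\qquad g_0=(0,0,I).$$

Then $L$ is stationary exactly when

$$A^TR-RB^T=X\Lambda,\qquad g(X,w)=g_0.\tag{3.1}$$

The first equation says that $X$ is in the kernel of the quadratic form $Q_A(\cdot,w)$. At a real solution we have $a=t^TAr$ and $b=r^TAt$, and $(r,t)$ is a stationary point of (1.2) on the orthonormal pairs.

At any solution $X^TR=D=\operatorname{diag}(d_1,d_2)$, and $\Lambda=R^TR+B^TD-DB^T$. The symmetry of $\Lambda$ gives $(a+b)(d_1-d_2)=0$. Thus (3.1) implies (2.2) whenever $a+b\ne0$.

We shall take $A$ block diagonal. The form belonging to each block is singular on a hypersurface in $w$-space, and any five of these hypersurfaces will meet at a solution of (3.1). All the blocks are perturbations of the following one.

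**Example 3.1.** Let $w_0=(2\tau,-\tau,I)$, with corresponding $B$, and put

$$Y=\begin{bmatrix}-.6&-.4\\ .8&-.3\end{bmatrix},\quad A_0=I_2\otimes B+Y\otimes I_2,\quad X_0=\begin{bmatrix}I\\0\end{bmatrix},\quad R_0=\begin{bmatrix}-.6I\\ .8I\end{bmatrix}.$$

The matrix $Y$ is stable and has orthogonal columns of lengths $1$ and $.5$. Since $B$ has imaginary eigenvalues, $A_0$ is stable. Direct substitution shows that $(X_0,w_0)$ solves (3.1) with $R=R_0$.

We claim that for large $\tau$ the kernel of $Q_{A_0}(\cdot,w_0)$ is a line. This means that $1$ is a simple singular value of the map $X\mapsto A_0X-XB$. That map is $I_2\otimes\operatorname{ad}+Y\otimes I_4$, where $\operatorname{ad}(U)=BU-UB$.

The scalar and the traceless 2-by-2 matrices are orthogonal invariant subspaces of $\operatorname{ad}$. The scalar part contributes the singular values $1$ and $.5$. On the traceless part, $\operatorname{ad}$ is proportional to $\tau$ and has rank two, with right and left null vectors $B$ and $B^T$. As $\tau\to\infty$, four singular values therefore tend to infinity. The other two tend to those of

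$$\frac{\langle B^T,B\rangle}{\langle B,B\rangle}\,Y=-.8\,Y,$$

which are $.8$ and $.4$. This proves the claim. We fix such a $\tau$.

**LEMMA 3.2.** For every real $g=(2x,2y,\Gamma)$ near $g_0$ there are $A_g\in\mathbb R^{4\times4}$ and $X\in\mathbb R^{4\times2}$ such that $X$ is in the kernel of $Q_{A_g}(\cdot,w_0)$, $g(X,w_0)=g$, and $\langle R,X\rangle=-1.2$. Moreover $A_g\to A_0$ as $g\to g_0$.

PROOF. Put $G=\left[\begin{smallmatrix}-.6&x\\y&-.6\end{smallmatrix}\right]$. Then $BG-GB$ is diagonal, so

$$\begin{bmatrix}\Gamma&G^T\\G&\Gamma+BG-GB\end{bmatrix}$$

is symmetric. It is close to the positive definite Gram matrix of $[X_0\ R_0]$. Let $[X\ R]$ be its upper triangular Cholesky factor, which is close to $[X_0\ R_0]$. We need

$$A_gX=XB+R,\qquad R^TA_g=BR^T+X^T .$$

Both equations prescribe the same value, $\Gamma+BG$, for $R^TA_gX$. Let $U=XB+R-A_0X$ and $V=BR^T+X^T-R^TA_0$, so that $R^TU=VX$. With $^+$ denoting the pseudoinverse, a solution is

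$$A_g=A_0+UX^++(R^+)^TV(I-XX^+).$$

Both $U$ and $V$ tend to zero as $g\to g_0$. Q.E.D.

**THEOREM 3.3.** If $n\ge20$, then $d(n)\ge16\binom{\lfloor n/4\rfloor}5$. Moreover, there is a stable real $A$ of order $n$ for which (1.2) has real feasible stationary points spanning at least $16\lfloor n/20\rfloor^5$ different planes.

PROOF. Let $m=\lfloor n/4\rfloor$. Choose $g_1,\dots,g_m$ near $g_0$ in the hyperplane $\operatorname{tr}\Gamma=2$, so that any five of $g_0,\dots,g_m$ are linearly independent. Choose real $h_1,\dots,h_m$ so that no six of the hyperplanes $g_j\cdot v=h_j$ in $\mathbb R^5$ meet. For small $\varepsilon>0$ let

$$A=A_1\oplus\dots\oplus A_m\oplus(-\rho I_{n-4m}),\qquad A_j=A_{g_j}-\frac{\varepsilon h_j}{2.4}\,I .$$

This matrix is stable. We take $\rho$ so large that the form of the last block is positive definite near $w_0$.

By Example 3.1, the form $Q_{A_j}(\cdot,w)$ has exactly one eigenvalue near zero when $(\varepsilon,w)$ is near $(0,w_0)$. Let $X_j$ be an analytically varying eigenvector with $\|X_j\|_F^2=2$, and put $\varphi_j=Q_{A_j}(X_j,w)$. First order perturbation theory and Lemma 3.2 give

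$$\varphi_j=\varepsilon h_j-g_j\cdot(w-w_0)+O(\varepsilon^2+\|w-w_0\|^2).$$

Let $J$ be any set of five indices. By the implicit function theorem, the equations $\varphi_j=0$, $j\in J$, have a real solution $w_J=w_0+\varepsilon v_J+O(\varepsilon^2)$, where $v_J$ is the intersection of the five hyperplanes. For small $\varepsilon$, no other $\varphi_j$ vanishes there. So the kernel of $Q_A(\cdot,w_J)$ is spanned by the five $X_j$, padded with zeros.

The vectors $\tilde g_j=g(X_j,w_J)$ are close to $g_j$. Hence they are independent, and

$$g_0=\sum_{j\in J}\omega_j^2\,\tilde g_j$$

with nonzero $\omega_j\in\mathbb C$. Then $X=\sum\omega_jX_j$ and $w_J$ solve (3.1). Here $a+b$ is close to $\tau$, so (2.2) holds. Taking traces gives $\sum\omega_j^2=1$, so $c\to-.6$ as $\varepsilon\to0$. By Lemma 2.1, $E=RX^T$ is critical.

The row space of $E$ determines $XX^T$, whose blocks are $\omega_i\omega_jX_iX_j^T$. These determine $J$, and the $\omega_j$ up to a common sign. We thus have $16\binom m5$ different matrices $E$.

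Next we show that the Hessian of $L$ is nonsingular at these points. Let $(\delta X,\delta w)$ solve the linearization of (3.1). Pairing the first equation with $X_j$ removes the term in $\delta X$ and gives $\omega_j\,\tilde g_j\cdot\delta w=0$. Hence $\delta w=0$. The first equation then says that $\delta X=\sum s_jX_j$, and the second becomes $\sum 2s_j\omega_j\tilde g_j=0$. Hence $\delta X=0$.

All these solutions therefore persist for complex matrices near $A$, including matrices in $\Omega$. This proves the bound on $d(n)$.

For the last assertion, take five independent vectors near $g_0$ in the hyperplane $\operatorname{tr}\Gamma=2$, with mean $g_0$. Place $\lfloor m/5\rfloor$ of the $g_j$ very close to each. If $J$ contains one index from each cluster, all the $\omega_j^2$ are positive and $X$ is real. It is feasible because $ab$ is close to $-2\tau^2$. Q.E.D.

**4. THE DEGREE OF AN EIGENVALUE FORMULA.** We now bound what a single step of Theorem 1.2 can produce.

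**LEMMA 4.1.** Suppose the data of a step lie in a field $\mathbb L\subset\mathbb R$ and its family has order $N$. The degree of the result over $\mathbb L$ is $O(N^2)$ in step 2, $O(N^4)$ in step 3, and $O(N^{k+1})$ in step 4. The constants depend only on $k$ and $e$.

PROOF. For steps 2 and 3 we use cylindrical algebraic decomposition; see Basu, Pollack, and Roy (2006, §11.1). Eliminating one variable replaces polynomials over $\mathbb L$ of degree at most $D$ by polynomials over $\mathbb L$ of degree at most $2D^2$. A subset of $\mathbb R$ defined by quantified sign conditions on the original polynomials has its boundary among the roots of the final nonzero ones. Its boundary points thus have degree at most $2D^2$ if there is one quantified variable, and at most $8D^4$ if there are two.

In step 2 the condition is that $\det(H(y)-i\mu I)=0$ for some real $\mu$, and $D=O(N)$.

In step 3, Descartes' rule shows that the truth of $\lambda_j(H(p))\le y$ is determined by the signs of $\det(yI-H(p))$ and its derivatives in $y$. After clearing denominators, $D=O(N)$ again. Replacing each infimum by $\exists$ and each supremum by $\forall$ defines a half-line whose endpoint is the result.

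In step 4, Carathéodory's theorem lets us use at most $k+1$ vectors in (1.4). Replace $H$ by the direct sum of $k+1$ copies, of order $N'=(k+1)N$. Then one vector $z$ suffices.

Consider all complex solutions $(z,p,\lambda)$ of (1.4) with $z^Tz\ne0$. They are critical points of $z^TH(p)z/z^Tz$ with value $\lambda$, so $\lambda$ is constant on each irreducible component. The set of values is invariant under the automorphisms of $\mathbb C$ over $\mathbb L$. It therefore suffices to bound the number of components.

Clear denominators and homogenize, with $e'=2e+1$. We obtain $N'$ equations of bidegree $(1,e')$ and $k$ of bidegree $(2,e')$ on $\mathbb P^{N'-1}\times\mathbb P^{k+1}$, a variety of dimension $N'+k$. For sections of very ample line bundles, equal in number to the dimension, the number of irreducible components of the common zero set is at most the intersection number of the bundles (Fulton (1984, §12.2)). Here that number is at most

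$$2^k(e')^{k+1}\binom{N'+k}{k+1}=O(N^{k+1}).\qquad\text{Q.E.D.}$$

PROOF OF THEOREMS 1.2(b) AND 1.1(a). Take the solution in Lemma 2.2, and stack $r$ and $t$ into a vector $z$. The last equation of (2.2) is $M^TMz=(\Lambda\otimes I)z$. With $\xi=\Lambda_{11}-\Lambda_{22}$ and $\eta=2\Lambda_{12}$ it becomes

$$Hz=(\operatorname{tr}\Lambda)z=\beta_R(A)^2z.$$

The conditions (1.4) for $a,b$ hold because $X^TR$ is diagonal. Those for $\xi,\eta$ hold because $X^TX=I$. This proves Theorem 1.2(b).

Lemmas 2.3 and 4.1 now give $d(n)\le Cn^5$, and Theorem 3.3 supplies the lower bound. Q.E.D.

**5. THE GALOIS GROUP.** A number of high degree might still be reached through a long chain of small problems. To exclude this we show that $\mathcal G$ is doubly transitive and large. Assume throughout that $n\ge20$.

**LEMMA 5.1.** Let $F\in\mathbb C^{4\times4}$ be invertible and let $\mathcal T\subset\mathbb C^{4\times4}$ be a subspace of dimension three. The pairs $(\Gamma,\Delta)$ of symmetric matrices with

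$$\operatorname{tr}(T^T\Gamma F\Delta)=0\quad\text{for all }T\in\mathcal T\tag{5.1}$$

form an irreducible variety of codimension three, that is, of dimension $17$.

PROOF. Fix $T\neq0$ and put $K=F^{-1}T$. The equation for $T$ holds for every $\Gamma$ exactly when $K\Delta+\Delta K^T=0$. We claim that this imposes at least four linear conditions on $\Delta$.

This is clear if $K$ is scalar. Otherwise choose $x$ with $Kx\notin\mathbb Cx$, and write $x\circ y=xy^T+yx^T$. The image of $\Delta=x\circ y$ is $Kx\circ y+x\circ Ky$. If it vanishes, reduction modulo $x$ gives $y\in\mathbb Cx$, and then $y=0$. This proves the claim.

The pairs $([T],\Delta)\in\mathbb P(\mathcal T)\times\mathbb C^{10}$ for which the equation holds for every $\Gamma$ thus have dimension at most $2+6=8$. So the $\Delta$ for which these $T$ form a space of dimension $j\ge1$ have dimension at most $9-j$. Over each such $\Delta$ the solutions $\Gamma$ have dimension $7+j$, for a total of at most $16$.

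Over the remaining $\Delta$ the solutions form a vector bundle of total dimension $17$. Every component has dimension at least $17$, so there is only one. Q.E.D.

Consider pairs of distinct matrices $E_i=c_iP_i\in\mathcal C$, with tangent spaces $T_1,T_2$. An *orbit* is a class of pairs under simultaneous similarity. Call a pair *compatible* if

$$E_1-E_2\perp T_1\cap T_2.$$

Two matrices that are critical for the same $A$ are compatible.

Let $\mathcal X\subset\mathbb C^n$ be the sum of the two column spaces and $\mathcal Y\subset\mathbb C^n$ the sum of the two row spaces. Call the pair *separated* if $\mathcal X\cap\mathcal Y=0$. Finally, put

$$\pi(E_1,E_2)=\bigl(c_1,\ c_2,\ \operatorname{tr}(P_1P_2),\ \operatorname{tr}((P_1P_2)^2)\bigr)\in\mathbb C^4 .$$

**LEMMA 5.2.** (a) Each fiber of $\pi$ is a finite union of orbits.

(b) In each orbit, the pairs that are not separated have codimension at least four, and the compatible pairs have codimension at least three.

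PROOF. (a) Put $K_i=I-2P_i$, $Z=K_1K_2$, and $D=(P_1-P_2)^2$. Then $Z+Z^{-1}=2I-4D$. The matrix $D$ maps into $\mathcal X$ and acts on the range of $P_i$ as $I-P_iP_j$, where $j\ne i$. Since $\pi$ determines the spectrum of $P_1P_2$, only finitely many Jordan forms of $Z$ occur in a fiber.

The pair $K_i\oplus(-K_i)$, $i=1,2$, is similar to the pair $\left[\begin{smallmatrix}0&K_i\\K_i&0\end{smallmatrix}\right]$. Conjugation by $I\oplus K_1$ turns the latter into

$$\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad\begin{bmatrix}0&Z^{-1}\\Z&0\end{bmatrix}.$$

This pair depends only on $Z$. By the Krull–Schmidt theorem it has finitely many direct summands up to similarity, and $(K_1,K_2)$ is one of them.

(b) Let the columns of $U$ and $V$ be bases of $\mathcal X$ and $\mathcal Y$, and write $E_1-E_2=UFV^T$. A similarity $S$ replaces $U,V$ by $SU,S^{-T}V$ and leaves $F$ and $V^TU$ fixed. We may compute codimensions in the space of $S$.

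The new pair fails to be separated when $S^TSx\in\mathcal Y$ for some nonzero $x\in\mathcal X$. For fixed $x$ this is at least $n-4$ conditions on the symmetric matrix $S^TS$. The line through $x$ has at most three parameters. So the codimension is at least $n-7\ge4$.

At a separated pair, the map from $S$ to the Gram matrices $\Gamma=U^TU$ and $\Delta=V^TV$ is a submersion. Indeed, a symmetric variation $\delta S$ changes them by $2U^T\delta S\,U$ and $-2V^T\delta S\,V$, and $[U\ V]$ has full column rank. It remains to show that compatibility confines $(\Gamma,\Delta)$ to a set of codimension at least three.

Let $p$ be the dimension of the intersection of the two column spaces, and $q$ that of the two row spaces. Then $F\neq0$, and Sylvester's inequality gives $\operatorname{rank}F\ge4-p-q$.

*Case 1: $p+q>0$.* Let $x=Uu$ lie in both column spaces. For $y\perp\mathcal X$ we have $E_ixy^T-xy^TE_i=c_ixy^T$, so $xy^T\in T_1\cap T_2$. Compatibility then gives $(E_1-E_2)^Tx\in\mathcal X\cap\mathcal Y=0$, that is, $u^T\Gamma F=0$. Likewise $F\Delta v=0$ whenever $Vv$ lies in both row spaces.

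If $p,q\le1$, these are at least $(p+q)(4-p-q)\ge3$ independent linear conditions. If $p=2$, then $\Gamma$ is 2-by-2 and $\Gamma F=0$. This is three conditions when $F$ has rank two. When $F$ has rank one it is two conditions, and then $q\ge1$ supplies a third. The case $q=2$ is symmetric.

*Case 2: $p=q=0$.* Write $P_i=U_iV_i^T$, $U=[U_1\ U_2]$, and $V=[V_1\ V_2]$. Then

$$F=\begin{bmatrix}c_1I&0\\0&-c_2I\end{bmatrix},\qquad V^TU=\begin{bmatrix}I&G\\G'&I\end{bmatrix}.$$

Let $\mathcal T$ consist of the matrices $T=\left[\begin{smallmatrix}0&K\\K'&0\end{smallmatrix}\right]$ for which $KG'+GK'$ and $G'K+K'G$ are both scalar. By (2.1), $UTV^T\in T_1\cap T_2$ for such $T$. So compatibility implies (5.1).

If $G$ is invertible, a change of basis makes $G=I$. The conditions on $T$ then read

$$K'=\sigma I-KG',\qquad G'K=KG',\tag{5.2}$$

and $\dim\mathcal T=3$ when $G'$ is not scalar. By semicontinuity, $\dim\mathcal T\ge3$ for all $G,G'$. Now apply Lemma 5.1 to a three-dimensional subspace of $\mathcal T$. Q.E.D.

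**THEOREM 5.3.** The group $\mathcal G$ is doubly transitive.

PROOF. The triples $(E_1,E_2,A)$, with $A\in\Omega$ and $E_1\ne E_2$ both critical for $A$, form a covering of $\Omega$. We must show that it is connected. Let $W$ be a component. It is irreducible of dimension $n^2$. Let $W'$ be its image in $\mathcal C\times\mathcal C$.

For a pair in $W'$, the admissible $A$ form a Zariski open subset of an affine space of dimension $n^2-\dim(T_1+T_2)$. This set is connected, so different components have disjoint images. Also, $\dim W'=\dim(T_1+T_2)$ at a general point of $W'$.

Let $\ell$ be the largest dimension of an orbit meeting $W'$. It is attained at a general point, where the joint commutant of $E_1,E_2$ has dimension $n^2-\ell$. Under the trace pairing, that commutant is the annihilator of all sums

$$(SE_1-E_1S)+(S'E_2-E_2S').$$

These sums therefore form an $\ell$-dimensional space of traceless matrices in $T_1+T_2$. Since $E_1\in T_1$ has nonzero trace,

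$$\dim W'\ge \ell+1.\tag{5.3}$$

By Lemma 5.2, the fibers of $\pi$ on $W'$ have dimension at most $\ell-3$. Thus $\pi(W')$ is dense in $\mathbb C^4$. By the same lemma, the pairs in $W'$ that are not separated have dimension at most $4+(\ell-4)<\dim W'$.

So a general pair in $W'$ is separated, and $P_1P_2$ has distinct eigenvalues $\theta_1,\theta_2\notin\{0,1\}$. A common column or row vector would give the eigenvalue $1$, so we are in Case 2. We can choose bases with

$$G=I,\qquad G'=\operatorname{diag}(\theta_1,\theta_2).\tag{5.4}$$

Up to similarity, such a pair is the direct sum of two inequivalent irreducible pairs of order two and a zero pair of order $n-4$. Hence $\ell=n^2-2-(n-4)^2=8n-18$.

Let $\mathcal N$ be the set of all $(c_1,c_2,U,V)$ such that $[U\ V]$ has rank eight, $V^TU$ has the form in Case 2 with (5.4) for some such $\theta_1,\theta_2$, and (5.1) holds. This set does not depend on $W$. We show that it is irreducible.

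By (5.2), the tuples $(c_1,c_2,\theta_1,\theta_2,\Gamma,\Delta)$ satisfying (5.1) are cut out by three polynomial equations. Each component thus has dimension at least $21$. By Lemma 5.1, every fiber over $(c_1,c_2,\theta_1,\theta_2)$ is irreducible of dimension $17$. So there is just one component, of dimension $21$.

Such a tuple prescribes the Gram matrix of $[U\ V]$. On $n$-by-$8$ matrices of full rank, the Gram map is a submersion onto the symmetric matrices, with fibers of dimension $8n-36$. By Witt's theorem each fiber is an orbit of $O_n(\mathbb C)$. Since $n>16$, some nonisotropic vector is orthogonal to all eight columns, so the stabilizer contains a reflection. Each fiber is therefore an orbit of the connected group $SO_n(\mathbb C)$. It follows that $\mathcal N$ is irreducible of dimension $8n-15$.

Rescaling the bases while preserving (5.4) gives a two-parameter family with the same pair. So the image of $\mathcal N$ in $\mathcal C\times\mathcal C$ has dimension at most $8n-17=\ell+1$. It contains a dense subset of $W'$, and by (5.3) the two sets have the same closure.

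Thus the images of all components are dense constructible subsets of one irreducible variety. They cannot be disjoint, so there is only one component. Q.E.D.

PROOF OF THEOREM 1.1(b). Let $m=\lfloor n/2\rfloor$. We first show that $|\mathcal G|\ge m!$.

Consider the block diagonal matrices $A$ with 2-by-2 blocks $A_1,\dots,A_m$, and one more entry if $n$ is odd. Let $\Pi_j$ be the coordinate projector of block $j$. If $\operatorname{tr}A_j\ne0$, then $E_j(A)=\tfrac12(\operatorname{tr}A_j)\Pi_j$ is critical for $A$.

When $A=\Pi_j$, this is a nondegenerate critical point of $\langle A-E,A-E\rangle$ on $\mathcal C$, because the Hessian is twice the inner product on a tangent space with a real basis. So all $m$ points are nondegenerate on a dense Zariski open set $\mathcal D$ of block diagonal matrices. This set is connected and invariant under block permutations.

Fix $A\in\mathcal D$, and let $S\in SO_n(\mathbb R)$ permute the blocks. Go from $A$ to $SAS^T$ within $\mathcal D$. Return along $S(t)AS(t)^T$, where $S(t)$ joins $S$ to $I$ in $SO_n(\mathbb R)$. The $m$ critical points stay nondegenerate along this loop and are permuted according to $S$. The same holds for a nearby loop in $\Omega$, based at a fixed point near $A$. Hence $|\mathcal G|\ge m!$.

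Pyber (1993) proved that a doubly transitive group of degree $d$ that does not contain the alternating group has order at most $\exp(O(\log^3d))$. Since $d(n)\le Cn^5$, this is less than $\lfloor n/2\rfloor!$ for large $n$. Theorem 5.3 and Lemma 2.3 complete the proof. Q.E.D.

PROOF OF THEOREM 1.2(a). Put $d=d(n)$. By Theorem 1.1(a) and Lemma 4.1, we can choose $\kappa$ so that steps 2, 3, and 4 produce numbers of degree less than $d$ over their data. In step 1 we adjoin $i$, the eigenvalue, and its conjugate in turn. A finite computation thus stays in a tower of fields over $\mathbb K(A)$ in which every extension has degree less than $d$.

Consider the minimal polynomial of $\beta_R(A)^2$ over $\mathbb K(A)$. Each extension replaces its Galois group by a subgroup of index less than $d$. The alternating group on $d\ge5$ letters has no proper subgroup of index less than $d$, so it survives every extension. The polynomial therefore remains irreducible over the top field and has no root there. Q.E.D.

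These results concern exact formulas, and they place no limit on iterative approximation of $\beta_R(A)$. We have not determined $d(n)$ exactly or estimated $n_0$. Nor does Theorem 1.2 cover a nested min-max over three parameters whose value fails the first order condition (1.4).

**BIBLIOGRAPHY**

1. C. Bajaj, "The Algebraic Degree of Geometric Optimization Problems", Discrete Comput. Geom. 3 (1988), 177–191.

2. M.J. Bannister, W.E. Devanny, D. Eppstein, and M.T. Goodrich, "The Galois Complexity of Graph Drawing", J. Graph Algorithms Appl. 19 (2015), 619–656.

3. S. Basu, R. Pollack, and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin, 2006.

4. N.A. Bobylev, A.V. Bulatov, and P. Diamond, "An Easily Computable Estimate for the Real Unstructured F-Stability Radius", Internat. J. Control 72 (1999).

5. R. Byers, "A Bisection Method for Measuring the Distance of a Stable Matrix to the Unstable Matrices", SIAM J. Sci. Statist. Comput. 9 (1988), 875–881.

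6. J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, and R.R. Thomas, "The Euclidean Distance Degree of an Algebraic Variety", Found. Comput. Math. 16 (2016), 99–149.

7. W. Fulton, Intersection Theory, Springer, Berlin, 1984.

8. N. Guglielmi, M. Gürbüzbalaban, T. Mitchell, and M.L. Overton, "Approximating the Real Structured Stability Radius with Frobenius-Norm Bounded Perturbations", SIAM J. Matrix Anal. Appl. 38 (2017), 1323–1353.

9. J. Harris, "Galois Groups of Enumerative Problems", Duke Math. J. 46 (1979), 685–724.

10. E. Kalinina and A. Uteshev, "On the Real Stability Radius for Some Classes of Matrices", in Computer Algebra in Scientific Computing, Lecture Notes in Computer Science 12865, Springer, 2021.

11. G. Ottaviani and L. Sodomaco, "The Distance Function from a Real Algebraic Variety", Comput. Aided Geom. Design 82 (2020).

12. L. Pyber, "On the Orders of Doubly Transitive Permutation Groups, Elementary Estimates", J. Combin. Theory Ser. A 62 (1993), 361–366.

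13. L. Qiu, B. Bernhardsson, A. Rantzer, E.J. Davison, P.M. Young, and J.C. Doyle, "A Formula for Computation of the Real Stability Radius", Automatica 31 (1995), 879–890.

14. C. Van Loan, "How Near is a Stable Matrix to an Unstable Matrix?", Contemporary Mathematics 47 (1985), 465–478.
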